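\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SR}{\mathcal{S}_{\mathcal{R}}}
\newcommand{\mar}{\mathfrak{m}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\po}{p_{\mathrm{out}}}
\newcommand{\pw}{p_{\mathrm{win}}}
\newcommand{\TM}{\mathsf{M}}

\title[The IOSS margin under restricted switching]{The IOSS margin of switched linear systems under restricted switching is computable in the plane and inapproximable in dimension three}
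\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far sufficient conditions for input/output-to-state stability (IOSS) can be improved when switching is restricted by a directed graph and by minimum and maximum dwell times. For linear subsystems, the IOSS margin is the supremum of the shifts of the system matrices for which IOSS holds under every admissible signal. We show that no algorithm approximates this margin within any fixed error for rational systems of dimension three. Our examples live on one fixed graph, only one subsystem has a nonzero output, and all dwell times but one are fixed. Kundu's contractivity condition proves that their margin is nonnegative, yet it is undecidable whether it is at most \(\varepsilon\) or at least \(1/\varepsilon\), for any rational \(0<\varepsilon<1\). The dimension is optimal: in dimension two the margin is determined by periodic signals and, for rational data, is computable. The same holds in every dimension if there are no outputs or if all dwell times are fixed. In dimension four, inapproximability persists when all subsystems share one dwell time interval of positive length.
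\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A \emph{switched system} follows, at each time, one member of a family of subsystems, chosen by a \emph{switching signal} \cite{Liberzon}. Often only some transitions between subsystems are possible, and the time spent on each subsystem is confined to an interval. We study input/output-to-state stability (IOSS) under all the signals that respect such restrictions. IOSS is a form of detectability: it bounds the state by the inputs, the outputs and a decaying function of the initial state.

IOSS under average dwell time is treated in \cite{ML}. For restricted switching, Kundu \cite{Kundu} weights the graph of admissible switches with constants obtained from multiple Lyapunov-like functions. She shows that contractivity of certain walks gives IOSS under every admissible signal, and reduces this condition to finitely many inequalities. The condition is only sufficient, so one would like a finite test that loses less.

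Earlier work bears on this question from three sides: converse theorems, periodic signals, and undecidability. For systems without outputs, converse Lyapunov theorems are available under bounded switching intervals \cite{DR} and under average dwell time \cite{DRT}. For linear systems without outputs, the worst growth rate is the supremum of the growth rates of periodic signals. This is the Berger--Wang formula \cite{BW}, which has been extended to several kinds of restricted switching \cite{Dai,PK,CDHMS}, and it allows the rate to be computed to any precision. Under arbitrary switching, even exponential stability follows from periodic stability in dimension three \cite{BM}, though not in dimension four \cite{Morris4}. In discrete time and with outputs, pathwise observability is decidable \cite{BE}, and so is detectability under data losses governed by an automaton \cite{JKH}.

On the negative side, boundedness of matrix products is undecidable \cite{BT}. Shevchenko, Liu and Liu \cite{SLL} recently deduced that uniform stability of continuous-time switched linear systems under arbitrary switching is undecidable in dimension \(94\) and above. These results concern an exact threshold of a growth rate that can itself be approximated. Inapproximability is known for the \emph{best-case} growth rate of matrix products \cite{TB}. Stability of piecewise affine maps is undecidable in low dimension \cite{BBKPT}, but there the state selects the active subsystem.

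In this paper we find the exact dimension at which \emph{worst-case} IOSS analysis of linear subsystems under restricted switching becomes impossible, even approximately. We measure a test by the IOSS margin that it certifies. We construct rational systems in \(\R^3\) for which the condition of \cite{Kundu} certifies the margin \(0\). Every sound test that always terminates certifies at most \(\varepsilon\) for one of these systems whose true margin is at least \(1/\varepsilon\). The construction uses one subsystem with an output and one subsystem with a variable dwell time; all other dwell times are fixed. We also prove that the margin of a rational system is computable if the dimension is at most two, if there are no outputs, or if all dwell times are fixed. So none of the three ingredients can be reduced.

Section \ref{s:prob} defines the margin and Section \ref{s:prelims} collects our tools. The results are stated in Section \ref{s:main}, and part of their mechanism is illustrated in Section \ref{s:example}. Section \ref{s:concl} lists open questions. All proofs are in Section \ref{s:proofs}.

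We write \(\norm{\cdot}\) for the Euclidean norm and its induced matrix norm, \(\norm{\cdot}_J\) for the essential supremum norm on an interval \(J\), and \(\rho\) for the spectral radius. The matrix \(E_{ij}\) has entry \(1\) in position \((i,j)\) and zeros elsewhere. The length of a word \(w\) is \(\abs{w}\).

\section{Problem statement}
\label{s:prob}
Let \(\G=(\P,E(\P))\) be a finite directed graph without self-loops, in which every vertex has an outgoing edge. To each \(p\in\P\) attach matrices \(A_p,B_p,C_p\) and numbers \(0<\delta_p\le\Delta_p<+\infty\). We call these data a \emph{system} \(\Sigma\), and we call \(\Sigma\) \emph{rational} if all of them are rational. The dynamics are
\begin{equation}
\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}v(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad x(t)\in\R^d .
\end{equation}

\begin{defn}
Let \(\sigma\) take the value \(p_k\) on \([\tau_k,\tau_{k+1}[\), where \(0=\tau_0<\tau_1<\cdots\), and put \(D_k=\tau_{k+1}-\tau_k\). The signal \(\sigma\) is \emph{admissible} if \((p_k,p_{k+1})\in E(\P)\) and \(D_k\in[\delta_{p_k},\Delta_{p_k}]\) for all \(k\). It is \emph{periodic} if the sequence \((p_k,D_k)_{k\ge0}\) is periodic. The set of admissible signals is \(\SR\).
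\end{defn}

\begin{defn}
The system is \emph{IOSS under} \(\sigma\) if there are \(\beta\in\mathcal{KL}\) and \(\alpha,\chi_1,\chi_2\in\mathcal{K}_\infty\) such that every solution of \eqref{e:sys} satisfies
\[
\alpha(\norm{x(t)})\le\beta(\norm{x(0)},t)+\chi_1(\norm{v}_{[0,t]})+\chi_2(\norm{y}_{[0,t]}),\qquad t\ge0 .
\]
\end{defn}

This is the setting of \cite{Kundu} with linear subsystems. For \(a\in\R\), let \(\Sigma+a\) be the system in which every \(A_p\) is replaced by \(A_p+aI\).

\begin{defn}
The \emph{IOSS margin} of \(\Sigma\) is
\[
\mar(\Sigma)=\sup\{a\in\R:\ \Sigma+a\text{ is IOSS under every }\sigma\in\SR\},
\]
which may be \(+\infty\). The \emph{periodic margin} \(\mar_\per(\Sigma)\) is defined in the same way with periodic \(\sigma\in\SR\) only.
\end{defn}

Any sufficient condition for IOSS gives lower bounds on \(\mar(\Sigma)\) when applied to the systems \(\Sigma+a\). The distance from these bounds to the margin measures its conservatism.

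\begin{prob}
\label{prob:main}
Determine the dimensions in which a terminating procedure can approximate the IOSS margin of every rational system.
\end{prob}

\section{Preliminaries}
\label{s:prelims}
\subsection{Contractive walks}
The condition of \cite{Kundu} uses continuously differentiable functions \(V_p\), bounded above and below by class \(\mathcal K_\infty\) functions of \(\norm{x}\), such that
\begin{equation}
\label{e:lyap}
\begin{aligned}
\langle\nabla V_p(x),A_px+B_pv\rangle&\le-\lambda_pV_p(x)+\gamma_1(\norm{v})+\gamma_2(\norm{C_px}),\\
V_q(x)&\le\mu_{pq}V_p(x),\qquad (p,q)\in E(\P).
\end{aligned}
\end{equation}
Here \(\gamma_1,\gamma_2\in\mathcal K_\infty\), \(\mu_{pq}\ge1\), and \(\lambda_p\) is positive for IOSS subsystems and negative for the others. A walk \(p_0,\ldots,p_n\), \(n\geq1\), is \emph{contractive} if \(\sum_{k<n}(\ln\mu_{p_kp_{k+1}}-\lambda_{p_k}D_k)<0\) for all admissible dwell times. By \cite[Theorem 1]{Kundu}, IOSS holds under every admissible signal if the closed walks, and certain concatenations of a simple walk with a closed walk, are contractive. We need only the case in which all walks are contractive.

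\subsection{Silent solutions}
A solution of \eqref{e:sys} is \emph{silent} if \(v\equiv0\) and \(y\equiv0\) on \([0,+\infty[\). The initial states of the silent solutions under \(\sigma\) form a subspace \(U(\sigma)\). Put
\[
\Lambda(\sigma)=\sup_{x}\ \limsup_{t\to\infty}\frac1t\ln\norm{x(t)},
\]
where \(x\) ranges over the nonzero silent solutions under \(\sigma\) and \(\sup\emptyset=-\infty\). Let \(\Lambda\) and \(\Lambda_\per\) be the suprema of \(\Lambda(\sigma)\) over all admissible signals and over the periodic ones. We shall see in Lemma \ref{l:silent} that \(\mar=-\Lambda\) and \(\mar_\per=-\Lambda_\per\).

We identify \(\sigma\) with \((p_k,D_k)_{k\geq0}\). Then \(\SR\) is compact in the product topology, and the left shift \(S\) acts on it continuously. We write \(\Phi_n(\sigma)=e^{D_{n-1}A_{p_{n-1}}}\cdots e^{D_0A_{p_0}}\).

\subsection{Tools from computability and ergodic theory}
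We fix a deterministic Turing machine \(\TM\) for which halting on a given input word \(z\) is undecidable. It has one tape, infinite to the right. It starts in a non-halting state on a marked leftmost cell, with \(z\) written next to that cell, and it never leaves the tape on the left. Input words contain no blanks.

Besides the ergodic theorem and Kac's lemma on return times, we use two facts.

\begin{fact}[{Morris \cite[Theorem 1.5 in the arXiv version]{Morris}}]
\label{f:morris}
Let \(M^{(n)}\) be the \(n\)-th product of a measurable real matrix cocycle over a measure-preserving map of a probability space, with \(\ln^+\norm{M^{(1)}}\) integrable. Then \(\limsup_n\frac1n\ln\rho(M^{(n)})=\lim_n\frac1n\ln\norm{M^{(n)}}\) almost everywhere.
\end{fact}

\begin{fact}[{Lindemann--Weierstrass \cite[Chapter 1]{Baker}}]
\label{f:lw}
The exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.
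\end{fact}

\section{Main results}
\label{s:main}
Our first theorem gives the negative half of the answer to Problem \ref{prob:main}.

\begin{theorem}
\label{t:main}
There are a strongly connected graph \(\G\), two vertices \(\po,\pw\) of \(\G\), and an algorithm with the following property. Given an input word \(z\) and rationals \(\varepsilon,\eta>0\), the algorithm produces a rational system \(\Sigma\) on \(\G\), with \(d=3\), \(B_p=I\) and scalar output, in which
\[
C_p=0\ \ (p\ne\po),\qquad \delta_p=\Delta_p\ \ (p\ne\pw),\qquad [\delta_{\pw},\Delta_{\pw}]=[1,1+\eta],
\]
and for which the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every \(a<0\), the system \(\Sigma+a\) satisfies \eqref{e:lyap} with \(V_p(x)=\norm{x}^2\), \(\lambda_p=\abs{a}\) and \(\mu_{pq}=1\). Thus all walks are contractive, and \(\mar(\Sigma)\ge0\).
\item If \(\TM\) halts on \(z\), then \(\mar(\Sigma)\ge1/\varepsilon\).
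\item If \(\TM\) does not halt on \(z\), then \(\mar(\Sigma)\le\varepsilon\).
\item In both cases, \(\mar_\per(\Sigma)\ge1/\varepsilon\).
\end{enumerate}
\end{theorem}

For small \(\varepsilon\), the bound given by contractivity is therefore either almost exact or very far from the truth, and no algorithm can tell which. By (iii) and (iv), the Berger--Wang formula also fails for IOSS in dimension three, by an arbitrarily large amount.

\begin{corollary}
\label{c:main}
Consider rational systems with \(d=3\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose an algorithm terminates on every such system and returns a rational lower bound on its margin. Then for every rational \(\varepsilon>0\) it returns at most \(\varepsilon\) on some system from Theorem \ref{t:main} whose margin is at least \(1/\varepsilon\).
\item For every \(K>0\), no algorithm finds the sign of \(\mar(\Sigma)\) for all systems with \(\abs{\mar(\Sigma)}\ge K\).
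\item IOSS under all admissible signals is undecidable. It remains so if every \(A_p\) is required to be Hurwitz, and also if every subsystem is required to be non-IOSS.
\end{enumerate}
\end{corollary}

\begin{remark}
The case in which only non-IOSS subsystems are activated is proposed for future work in \cite[Section 6]{Kundu}. By Corollary \ref{c:main}(c), it has no decidable necessary and sufficient condition, even for linear subsystems in \(\R^3\).
\end{remark}

\begin{remark}
An output that must vanish confines a state in \(\R^3\) to a plane. Up to scale, a single real number \(\theta\) survives each visit to \(\po\), and we do not attempt to store a running computation in it. Instead, \(\ln\theta\) undergoes an irrational rotation. Between visits, the switching signal must guess and verify a reason why the digits of \(\theta\) are \emph{not} a halting computation. A halting computation creates an interval in which no such reason exists, and the rotation eventually enters it. If there is no halting computation, the reasons are short on average, and a silent solution survives with little decay.

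Two classical ideas enter here. Recognizing invalid computations by a local error goes back to Hartmanis \cite{Hartmanis} and to Meyer and Stockmeyer \cite{MS}. Excluding periodicity by two multiplicatively independent rational factors is the device behind Kari's aperiodic tiles \cite{Kari}. The additional step, in Lemma \ref{l:tests}, is to verify the whole guess by checking that one affine function of \(\theta\) lies in \([0,1]\). This is what fits into three dimensions.
\end{remark}

The second theorem completes the answer to Problem \ref{prob:main}. It also shows that the output and the variable dwell time in Theorem \ref{t:main} are both needed.

\begin{theorem}
\label{t:positive}
Suppose that \(d\le2\), or that \(\delta_p=\Delta_p\) for all \(p\), or that \(C_p=0\) for all \(p\). Then \(\mar(\Sigma)=\mar_\per(\Sigma)\). Moreover, the margin is computable in the following sense. There is an algorithm which, given such a rational system and rationals \(a<a'\), terminates with a correct assertion ``\(\mar(\Sigma)\ge a\)'' or ``\(\mar(\Sigma)<a'\)''.
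\end{theorem}

The case without outputs is known in substance \cite{Dai,PK,CDHMS}, and we include it for comparison.

One may ask whether Theorem \ref{t:main} depends on prescribing most dwell times exactly. One more coordinate removes this feature.

\begin{proposition}
\label{p:four}
There is an algorithm which, given \(z\) and rationals \(\varepsilon,\eta>0\), produces a rational system with \(d=4\), scalar output and \([\delta_p,\Delta_p]=[1,1+\eta]\) for every \(p\), for which statements \textup{(i)--(iv)} of Theorem \ref{t:main} hold. Here the graph may depend on the input, and several subsystems have nonzero outputs.
\end{proposition}

\section{Numerical example}
\label{s:example}
The following example isolates the rotation and the interval test, and can be checked by hand. For brevity it uses two irrational dwell times. Let \(d=3\), \(\P=\{1,\ldots,5\}\) and
\[
E(\P)=\{(5,1),(5,2),(1,3),(2,3),(3,4),(4,5)\}.
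\]
Take \(B_p=I\) and
\[
A_1=E_{22},\quad A_2=-E_{22},\quad A_3=E_{32},\quad A_4=-E_{31},\quad A_5=0 .
\]
The output is \(x_3\) on subsystem \(5\) and zero elsewhere. The dwell times on subsystems \(1,2,3,5\) are \(\ln2,\ln3,1,1\), and the dwell time on subsystem \(4\) ranges over \([1,\Delta_4]\).

From one visit to subsystem \(5\) to the next, the state \((x_1,x_2,0)\) moves to
\[
(x_1,\ \omega x_2,\ \omega x_2-Dx_1),\qquad \omega\in\{2,1/3\},\quad D\in[1,\Delta_4].
\]
A nonzero silent solution thus has \(x_1\ne0\), and the successive ratios \(\theta_k=x_2/x_1\) satisfy
\[
\theta_{k+1}\in\{2\theta_k,\theta_k/3\}\cap[1,\Delta_4].
\]
Modulo \(\ln 6\), the sequence \(\ln\theta_k\) is an orbit of the rotation by \(\ln2\), so it is dense.

If \(\Delta_4<6\), no such sequence exists, and \(\mar=+\infty\). If \(\Delta_4\geq6\), we obtain one by doubling when \(\theta_k\le3\) and dividing by \(3\) otherwise. Starting from \(\theta_0=1\), the dwell times on subsystem \(4\) are \(2,4,\frac43,\frac83,\frac{16}3,\frac{16}9,\ldots\). All nonzero silent solutions are bounded and have constant \(x_1\neq0\), so \(\mar=0\). In both cases \(\mar_\per=+\infty\), because no nonempty product of the factors \(2\) and \(1/3\) equals \(1\).

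Hence \(\Sigma+1\), which has no IOSS subsystem, is always IOSS under every periodic admissible signal. It is IOSS under every admissible signal exactly when \(\Delta_4<6\).

\section{Concluding remarks}
\label{s:concl}
For rational linear systems under restricted switching, the conservatism of a terminating IOSS test can be made arbitrarily small in dimension two, and is necessarily unbounded in dimension three. Two questions remain open here. We do not know whether the margin is computable in dimension three when \(\delta_p<\Delta_p\) for every \(p\). Also, our fixed graph encodes a universal machine and is large, and we do not know how few subsystems suffice in dimension three.

\section{Proofs of our results}
\label{s:proofs}
We first reduce IOSS to the behaviour of silent solutions, by a standard type of compactness argument.

\begin{lemma}
\label{l:silent}
Let \(\Omega\subseteq\SR\) be closed, with \(S\Omega\subseteq\Omega\). The following are equivalent.
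\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every silent solution under a signal in \(\Omega\) tends to zero.
\item There is \(n\ge1\) such that, for all \(\sigma\in\Omega\) and all solutions with \(v\equiv0\) and \(\norm{x(0)}=1\),
\[
\min_{1\le k\le n}\norm{x(\tau_k)}<\tfrac12+n\norm{y}_{[0,\tau_n]}.
\]
\item The system is IOSS under every \(\sigma\in\Omega\).
\end{enumerate}
Consequently, \(\mar=-\Lambda\) and \(\mar_\per=-\Lambda_\per\).
\end{lemma}

\begin{proof}
For \(v\equiv0\) and fixed \(k\), both \(x(\tau_k)\) and
\[
\norm{y}_{[0,\tau_k]}=\max_{j<k}\ \max_{0\le s\le1}\norm{C_{p_j}e^{sD_jA_{p_j}}x(\tau_j)}
\]
depend continuously on \((\sigma,x(0))\). Suppose (b) fails, and choose a violating pair \((\sigma^n,x^n(0))\) for each \(n\). The left side in (b) is at most \(\norm{x(\tau_1)}\), which is bounded uniformly. So the \(n\)-th output is \(O(1/n)\) up to the \(n\)-th switching instant. A limit point of these pairs gives a silent solution with \(\norm{x(\tau_k)}\ge1/2\) for all \(k\). Thus (a) implies (b).

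Assume (b). By linearity and shift invariance there is a constant \(c\) with the following property. For every \(\sigma\in\Omega\), every solution with any input, and every \(j\), some \(k\in\{1,\ldots,n\}\) satisfies
\[
\norm{x(\tau_{j+k})}\le\tfrac12\norm{x(\tau_j)}+c\bigl(\norm{v}_{[\tau_j,\tau_{j+n}]}+\norm{y}_{[\tau_j,\tau_{j+n}]}\bigr).
\]
Given \(t\), iterate this from \(j=0\) as long as \(\tau_{j+n}\le t\). Each step, and the interval left at the end, lasts at most \(n\Delta\), where \(\Delta=\max_p\Delta_p\). Hence, for a constant \(c'\),
\[
\norm{x(t)}\le c'\bigl(2^{-t/(n\Delta)}\norm{x(0)}+\norm{v}_{[0,t]}+\norm{y}_{[0,t]}\bigr).
\]
This gives (c). That (c) implies (a) is immediate.

Passing to \(\Sigma+a\) multiplies silent solutions by \(e^{at}\). They all tend to zero if \(a<-\Lambda\), and one of them is unbounded if \(a>-\Lambda\). So \(\mar=-\Lambda\). Applying the same argument to the finite shift orbit of each periodic signal gives \(\mar_\per=-\Lambda_\per\).
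\end{proof}

\subsection{Computations as intervals}
We call the following objects \emph{letters}: the tape symbols of \(\TM\), the pairs (state, tape symbol), and a separator \(\#\). A pair whose state is halting is a \emph{halting letter}. Write \(\square\) for the blank, and \(\iota\) for the pair formed by the initial state and the left marker. After adding an unused letter if necessary, identify the letters with \(1,\ldots,g-1\), where \(g\) is odd and \(\#=2\). Put
\[
b=g^3 .
\]
A \emph{digit} is an element of \(\{0,\ldots,b-1\}\). To a word \(w\) of digits we associate the closed interval \([w]\) with left endpoint \(\sum_iw_ib^{-i}\) and length \(b^{-\abs{w}}\). If \([w']\) meets the interior of \([w]\), then \(w\) and \(w'\) are \emph{comparable}, that is, one is a prefix of the other.

Let \(\F\) be the set of words
\[
u=\#\,\iota\,z'\,\square^j\,\#\,u',
\]
where \(z'\) is any input word, \(j\ge1\), and \(u'\) is a word of letters whose last letter, and no other, is halting. This language is regular, and none of its words is a proper prefix of another. Let \(m(u)\) be the number of letters between the first two separators, so that the second separator is in position \(m(u)+2\).

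Let \(f\) be the local rule of \(\TM\), which gives the next content of a cell from the present contents of that cell and its two neighbours. A neighbouring \(\#\) is treated as a cell without the head, and \(f(\cdot,\#,\cdot)=\#\). Extend \(f\) arbitrarily to all of \(\{0,\ldots,g-1\}^3\). Call \(u\in\F\) \emph{faulty} if, with \(m=m(u)\),
\[
u_i\ne f(u_{i-m-2},u_{i-m-1},u_{i-m})\quad\text{for some }i\text{ with }m+3\le i\le\abs{u}.
\]
A word that is not faulty lists successive configurations on \(m\) cells, up to the first halting letter. If the head left these cells, it would be absorbed by \(\#\) and no halting letter could follow. Therefore
\begin{equation}
\label{e:halt}
\TM\text{ halts on }z\iff\text{some }u\in\F\text{ with prefix }\pi:=\#\,\iota\,z\,\square\text{ is not faulty}.
\end{equation}
Write \([\pi]=[\theta_-,\theta_+]\), and note that \([\pi]\subseteq[2/b,3/b]\).

We define two languages of words of digits. Neither depends on \(z\).
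\begin{itemize}[label=\(\circ\),leftmargin=*]
\item \(L_0\) consists of the words \(uc\), where \(u\) is a possibly empty word of letters and \(c\) is a digit that is not a letter. We exclude the one-digit word \(0\) and the words \(u0\) with \(u\in\F\).
\item \(L_1\) consists of the words \(w\) with \(w_i=u_i+g\hat u_i\) and \(0\le u_i,\hat u_i<g\) that satisfy three conditions. First, \(u\in\F\). Second, the first nonzero entry of \(\hat u\) is in position \(m(u)+1\). Third, \(u_i\ne f(\hat u_{i-2},\hat u_{i-1},\hat u_i)\) for some \(i\ge m(u)+3\).
\end{itemize}
Both languages are regular. For \(L_1\), note that each digit determines the pair \((u_i,\hat u_i)\). The second condition says that the first nonzero entry of \(\hat u\) comes just before the second separator of \(u\). The third is checked after that separator by remembering two entries of \(\hat u\).

Let \(\psi_w\) be the result of applying the maps \(\zeta\mapsto b\zeta-w_i\) in the order \(i=1,\ldots,\abs{w}\). Then \(\psi_w(\zeta)\in[0,1]\) if and only if \(\zeta\in[w]\). A \emph{test} is one of the following affine functions \(\phi\), all of which have positive slope:
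\begin{enumerate}[label=T\arabic*),leftmargin=*]
\item \(\phi(\theta)=\dfrac{\theta-1/b}{\theta_--1/b}\) or \(\phi(\theta)=\dfrac{\theta-\theta_+}{1-\theta_+}\), of \emph{size} \(0\);
\item \(\phi(\theta)=\psi_w(\theta)\) with \(w\in L_0\), of size \(\abs{w}\);
\item \(\phi(\theta)=\psi_w\bigl((1+gb^{-m})\theta\bigr)\) with any \(m\ge1\) and any \(w\in L_1\), of size \(m+\abs{w}\).
\end{enumerate}
A real number \(\theta\) \emph{passes} \(\phi\) if \(\phi(\theta)\in[0,1]\). For irrational \(\theta\in[0,1]\), let \(\ell(\theta)\in\{1,2,\ldots,+\infty\}\) be the position of its first base-\(b\) digit that is not a letter.

\begin{lemma}
\label{l:tests}
The tests have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every number that passes a test lies in \([1/b,1]\).
\item If \(\TM\) halts on \(z\), there is a nonempty open subinterval of \([1/b,1]\) in which no number passes any test.
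\item If \(\TM\) does not halt on \(z\), every irrational \(\theta\in[1/b,1]\) with \(\ell(\theta)<+\infty\) passes a test of size at most \(2\ell(\theta)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear for T1. For T2, the first digit of \(w\) is at least \(1\). For T3, the first digit of \(w\) is at least \(2\), and \(1<1+gb^{-m}<2\).

For the other parts we show that multiplication by \(1+gb^{-m}\) superposes a word and its shift without carries. Let \(u\) be a word of \(n\) letters and let \(m\ge1\). Define the word \(u^{[m]}\) of length \(n\) by \(u^{[m]}_i=u_i+gu_{i-m}\), where \(u_j=0\) for \(j\le0\). We claim that
\begin{equation}
\label{e:superpose}
\theta\in\operatorname{int}[u0]\ \Longrightarrow\ (1+gb^{-m})\theta\in\operatorname{int}[u^{[m]}].
\end{equation}
Take a base-\(b\) expansion \(\theta=\sum_{i\geq1}a_ib^{-i}\) that begins with \(u0\), and put \(a_i=0\) for \(i\le0\). Then
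\[
(1+gb^{-m})\theta=\sum_{i=1}^nu_i^{[m]}b^{-i}+b^{-n}(s+gs'),
\]
where \(s=\sum_{j\ge1}a_{n+j}b^{-j}\) and \(s'=\sum_{j\ge1}a_{n-m+j}b^{-j}\). We have \(0<s<1/b\). Also \(0\le s'\le g/b\), since \(a_{n-m+1}\le g-1\). Thus \(0<s+gs'<(1+g^2)/g^3<1\), which proves \eqref{e:superpose}.

(b) By \eqref{e:halt}, choose \(u\in\F\) with prefix \(\pi\) that is not faulty, and let \(\theta\in\operatorname{int}[u0]\). Then \(\theta_-<\theta<\theta_+\), so \(\theta\) fails T1.

If \(\theta\) passed T2 with a word \(w\), then \(w\) and \(u0\) would be comparable. Each ends at its first digit that is not a letter, so \(w=u0\). This word is not in \(L_0\).

Suppose \(\theta\) passes T3 with \(m\) and \(w\). By \eqref{e:superpose}, \(w\) and \(u^{[m]}\) are comparable. Reducing their digits modulo \(g\) gives two comparable words of \(\F\), which must be equal. Hence \(w=u^{[m]}\), and \(\hat u_i=u_{i-m}\). The second condition in the definition of \(L_1\) now forces \(m=m(u)\). The third then says that \(u\) is faulty, a contradiction.

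(c) If \(\theta\notin{]\theta_-,\theta_+[}\), it passes a test T1. Otherwise, write its first \(\ell(\theta)\) digits as \(uc\). The word \(u\) consists of letters and has prefix \(\pi\). If \(uc\in L_0\), then \(\theta\) passes T2 with \(w=uc\). If not, then \(u\in\F\) and \(c=0\), and \(u\) is faulty by \eqref{e:halt}. With \(m=m(u)\) we get \(u^{[m]}\in L_1\). Since \(\theta\) is irrational, \eqref{e:superpose} applies, and \(\theta\) passes T3 with this \(m\) and \(w=u^{[m]}\). Both \(m\) and \(\abs{w}\) are at most \(\ell(\theta)\).
\end{proof}

\subsection{The three-dimensional system}
An \emph{instruction} is an affine update of two registers \(\theta,\zeta\). We identify it with the \(3\times3\) matrix that performs the update on the column \((1,\theta,\zeta)\). A \emph{round} is a list of instructions made of three steps.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Apply \(\theta\leftarrow\omega\theta\), where \(\omega\in\{8,8/b\}\).
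\item Choose a test \(\phi\) and apply the corresponding list:
\begin{itemize}[label=\(\circ\)]
\item for T1, \(\zeta\leftarrow\zeta+\phi(\theta)\);
\item for T2, \(\zeta\leftarrow\zeta+\theta\), then \(\zeta\leftarrow b\zeta-w_i\) for \(i=1,\ldots,\abs{w}\);
\item for T3, \(\zeta\leftarrow\zeta+g\theta\), then \(\zeta\leftarrow\zeta/b\) repeated \(m\) times, then \(\zeta\leftarrow\zeta+\theta\), then \(\zeta\leftarrow b\zeta-w_i\) for \(i=1,\ldots,\abs{w}\).
\end{itemize}
\item Apply \(\zeta\leftarrow\zeta+1/\eta\).
\end{enumerate}
A round sends \((\theta,0)\) to \((\omega\theta,\phi(\omega\theta)+1/\eta)\). Its number of instructions is at most the size of \(\phi\) plus \(4\).

Only finitely many instructions occur. Their determinants are \(1\), \(8\), \(8/b\), \(b\) or \(1/b\), all cubes of positive rationals. So each instruction is a positive multiple of an element of \(\mathrm{SL}_3(\Q)\). That element is a product of \emph{transvections} \(I+rE_{ij}=e^{rE_{ij}}\), with \(i\ne j\) and \(r\in\Q\), where we allow \(r=0\). For instructions of the form \(\zeta\leftarrow\zeta+\alpha\theta+\beta\) we use the factorization \((I+\alpha E_{32})(I+\beta E_{31})\). These include all the instructions that depend on \(z\) or \(\eta\). For each other instruction we fix a factorization with at least two factors. Let \(c_0\) be the largest number of factors used.

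Regard each factor as a formal symbol, named by its instruction and its position in the factorization. Written in these symbols, in order of application, the rounds form a regular language. This holds because \(L_0\) and \(L_1\) are regular and because \(m\) and \(w\) are chosen independently in T3. The language does not depend on \(z\), \(\varepsilon\) or \(\eta\). Fix a deterministic finite automaton for it, keeping only the transitions that lie on accepting runs.

The vertices of \(\G\) are the transitions of this automaton, together with \(\po\) and \(\pw\). There are edges
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item from each transition to each transition that can follow it,
\item from \(\po\) to each transition leaving the initial state,
\item from each transition entering an accepting state to \(\pw\), and
\item from \(\pw\) to \(\po\).
\end{itemize}
The graph is strongly connected. It has no self-loops, since no symbol follows itself in a round. A walk from one visit of \(\po\) to the next spells a round and then passes through \(\pw\), and every round arises in this way.

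If the transition \(p\) is labelled by \(I+rE_{ij}\), put \(N_p=rE_{ij}\) and \(\delta_p=\Delta_p=1\). Put \(N_{\pw}=-E_{31}/\eta\), with dwell times \([1,1+\eta]\). Define the rational numbers
\[
\kappa=1+\frac1\varepsilon+\max_{p\ne\po}\norm{N_p},\qquad c_1=6c_0+1+\eta,\qquad T=\Bigl\lceil\frac{24\,\kappa c_1b}{\varepsilon}\Bigr\rceil .
\]
Finally, set \(B_p=I\) for all \(p\), and
\begin{gather*}
A_p=N_p-2\kappa I,\qquad C_p=0\qquad(p\ne\po),\\
A_{\po}=0,\qquad C_{\po}=(0\ \ 0\ \ 1),\qquad\delta_{\po}=\Delta_{\po}=T .
\end{gather*}
These data are computable from \(z\), \(\varepsilon\) and \(\eta\).

A nonzero solution with \(v\equiv0\) is constant while \(\po\) is active, and at all other times it satisfies
\begin{equation}
\label{e:rates}
-3\kappa\le\frac{d}{dt}\ln\norm{x(t)}\le-\kappa .
\end{equation}
Suppose that between two visits to \(\po\) the signal uses the multiplier \(\omega\), the test \(\phi(\theta)=\alpha\theta+\beta\), and the dwell time \(1+\eta s\) on \(\pw\), where \(s\in[0,1]\). Then, up to a positive scalar factor,
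\begin{equation}
\label{e:round}
(x_1,x_2,0)\longmapsto\bigl(x_1,\ \omega x_2,\ \alpha\omega x_2+(\beta-s)x_1\bigr).
\end{equation}

\begin{lemma}
\label{l:dense}
Let \(x\) be a nonzero silent solution under an admissible signal that visits \(\po\) infinitely often. Then the signal is not periodic, and \(\TM\) does not halt on \(z\).
\end{lemma}

\begin{proof}
At every visit to \(\po\) we have \(x_3=0\). If also \(x_1=0\), then \(x_2\ne0\). Since \(\alpha>0\), \eqref{e:round} would then give a nonzero output at the next visit. So \(x_1\ne0\), and we may let \(\theta_k=x_2/x_1\) at the \(k\)-th visit, \(k\ge0\).

By \eqref{e:round}, \(\theta_{k+1}\in\{8\theta_k,8\theta_k/b\}\), and \(\theta_{k+1}\) passes a test. By Lemma \ref{l:tests}(a), \(\theta_k\in[1/b,1]\) for \(k\geq1\). Modulo \(\ln b\), the sequence \(\ln\theta_k\) is an orbit of the rotation by \(\ln8\). This rotation is irrational because \(b\) is odd. So \((\theta_k)_{k\geq1}\) is dense in \([1/b,1]\), and Lemma \ref{l:tests}(b) shows that \(\TM\) does not halt on \(z\).

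If the signal were periodic, there would be integers \(n\ge1\) and \(j\ge0\) with \(\theta_{k+n}=8^nb^{-j}\theta_k\) for all \(k\). As \(8^n\ne b^j\), the sequence would leave \([1/b,1]\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We have \(\langle x,A_px\rangle\le0\) for every \(p\). For \(a<0\) it follows that
\[
2\langle x,(A_p+aI)x+v\rangle\le-\abs{a}\norm{x}^2+\norm{v}^2/\abs{a},
\]
which proves (i).

If a signal visits \(\po\) finitely often, then \eqref{e:rates} gives \(\Lambda(\sigma)\le-\kappa\le-1/\varepsilon\). Together with Lemmas \ref{l:silent} and \ref{l:dense}, this proves (ii) and (iv).

For (iii), suppose that \(\TM\) does not halt on \(z\). Define a map \(R\) of \(]1/b,1]\) by \(R(\theta)=8\theta\) if \(8\theta\le1\), and \(R(\theta)=8\theta/b\) otherwise. In the coordinate \(\ln\theta\) it is an irrational rotation. It is therefore ergodic for the invariant probability density \(1/(\theta\ln b)\), which is at most \(b\). The set \(\{\ell>n\}\) has Lebesgue measure \(((g-1)/b)^n\le2^{-n}\), so \(\int_0^1\ell\,d\theta\le2\). By the ergodic theorem, there is an irrational \(\theta_0\) whose orbit \(\theta_k=R^k(\theta_0)\) satisfies
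\begin{equation}
\label{e:mean}
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\ell(\theta_k)\le2b .
\end{equation}

Start at \(\po\) with \(x(0)=(1,\theta_0,0)\). In the \(k\)-th round use the multiplier \(\theta_k/\theta_{k-1}\) and a test \(\phi_k\), of size at most \(2\ell(\theta_k)\), that \(\theta_k\) passes. Such a test exists by Lemma \ref{l:tests}(c). Then dwell on \(\pw\) for the time \(1+\eta\phi_k(\theta_k)\). The signal is admissible, and by \eqref{e:round} the solution is silent.

The \(k\)-th excursion from \(\po\) lasts at most
\[
c_0\bigl(2\ell(\theta_k)+4\bigr)+1+\eta\le c_1\ell(\theta_k).
\]
The time \(t_n\) of the \(n\)-th return to \(\po\) is at least \(nT\). By \eqref{e:rates} and \(\norm{x(0)}\geq1\),
\[
\frac{1}{t_n}\ln\norm{x(t_n)}\ge-\frac{3\kappa c_1}{nT}\sum_{k=1}^n\ell(\theta_k).
\]
With \eqref{e:mean} this gives \(\Lambda\ge-6\kappa c_1b/T\ge-\varepsilon/4\). Hence \(\mar(\Sigma)\le\varepsilon/4\), which proves (iii).
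\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
We take \(\eta=1\) throughout.

(a) If the claim failed for some \(\varepsilon\), then on the systems of Theorem \ref{t:main} the algorithm would return a number greater than \(\varepsilon\) exactly when \(\TM\) halts on \(z\).

(b) We may assume that \(K\) is an integer. Take \(\varepsilon=1/(2K+1)\). The margin of \(\Sigma+(K+1)\) is at least \(K\) if \(\TM\) halts on \(z\), and at most \(-K\) otherwise.

(c) Take \(\varepsilon=1/2\) and consider \(\Sigma+1\). If \(\TM\) halts on \(z\), every nonzero silent solution visits \(\po\), and hence \(\pw\), finitely often, and tends to zero. Otherwise some silent solution is unbounded. By Lemma \ref{l:silent}, IOSS under all admissible signals is equivalent to halting. This remains true after any modification that multiplies silent states by an extra factor at least \(1\) at each passage through \(\po\) or \(\pw\), and leaves the other transition matrices unchanged. We give two such modifications. All added subsystems have zero output and dwell time \(1\).

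In \(\Sigma+1\), the only matrix that is not Hurwitz is the matrix \(I\) at \(\po\). Replace it by \(-I\). Let \(c=3^{2T+1}\), and write \(\operatorname{diag}(c,c,c^{-2})\) as a product of \(n\) transvections \(I+rE_{ij}\). Insert after \(\po\) the corresponding chain of \(n\) subsystems, with the Hurwitz matrices \(rE_{ij}-I/n\). A silent state has \(x_3=0\) at \(\po\). It is now multiplied by \(ce^{-T-1}\ge e^T\) in place of \(e^T\).

For the second modification, put \(\lambda=2\kappa-1\). Replace each vertex \(p\ne\po,\pw\) of \(\Sigma+1\) by a chain of three subsystems with matrices \(N_p\), \(-\lambda E_{11}\) and \(-\lambda(E_{22}+E_{33})\). The chain has the same transition matrix as \(p\). At \(\pw\), use \(N_{\pw}\) in place of \(N_{\pw}-\lambda I\). Each of these subsystems has a nonzero equilibrium and zero output, so it is not IOSS. The subsystem at \(\po\), with matrix \(I\) and output \(x_3\), is not IOSS either.
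\end{proof}

\subsection{The computable cases}
\begin{proof}[Proof of Theorem \ref{t:positive}]
\emph{Step 1: periodic signals determine the margin.} We show that \(\Lambda>0\) implies \(\Lambda_\per>0\). Applied to all the systems \(\Sigma+a\), this gives \(\Lambda=\Lambda_\per\).

The set \(Z=\{(\sigma,\xi):\sigma\in\SR,\ \xi\in U(\sigma),\ \norm{\xi}=1\}\) is compact. On it define the continuous maps
\[
\hat S(\sigma,\xi)=\Bigl(S\sigma,\frac{\Phi_1(\sigma)\xi}{\norm{\Phi_1(\sigma)\xi}}\Bigr),\qquad h(\sigma,\xi)=\ln\norm{\Phi_1(\sigma)\xi}.
\]
If \(\Lambda>0\), the averages of \(h\) along some orbit have a positive upper limit. Taking a limit of empirical measures and then an ergodic component, we obtain an ergodic probability measure \(\nu\) with \(\int h\,d\nu>0\).

We claim that for some vertex \(p\) and some subspace \(U\), the set
\[
Y=\{(\sigma,\xi)\in Z:\ p_0=p,\ U(\sigma)=U\}
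\]
has positive measure. The following cases cover the hypotheses of the theorem.
\begin{itemize}[label=\(\circ\),leftmargin=*]
\item Suppose \(C_{p_0}=0\) almost surely. By invariance, \(C_{p_k}=0\) for all \(k\), and so \(U(\sigma)=\R^d\), almost surely.
\item Suppose \(d\le2\), and \(\{p_0=p\}\) has positive measure for some \(p\) with \(C_p\ne0\). On this set \(\{0\}\ne U(\sigma)\subseteq\ker C_p\), which forces \(U(\sigma)=\ker C_p\).
\item Suppose all dwell times are fixed. The subspace of initial states that give zero output on \([0,\tau_n[\) depends only on \(p_0,\ldots,p_{n-1}\). These subspaces decrease with \(n\) and eventually equal \(U(\sigma)\). So \(U(\sigma)\) is measurable and takes countably many values.
\end{itemize}

Let \(k_n\) be the \(n\)-th return time of \((\sigma,\xi)\in Y\) to \(Y\). The invertible matrix \(\Phi_{k_n}(\sigma)\) maps \(U(\sigma)=U\) into \(U(S^{k_n}\sigma)=U\). Thus \(M^{(n)}=\Phi_{k_n}(\sigma)|_U\) is a cocycle over the first return map of \(Y\). The function \(\ln^+\norm{M^{(1)}}\) is at most a constant times \(k_1\), which is integrable by Kac's lemma. Almost surely,
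\[
\frac1{k_n}\ln\norm{\Phi_{k_n}(\sigma)\xi}\longrightarrow\int h\,d\nu>0 .
\]
Since \(k_n\ge n\), we get \(\lim_n\frac1n\ln\norm{M^{(n)}}>0\). Fact \ref{f:morris} gives a point of \(Y\) and an \(n\) with \(\rho(M^{(n)})>1\).

Repeat the first \(k_n\) terms of its signal periodically. The new signal is admissible because \(p_{k_n}=p_0\). Solutions starting in \(U\) have zero output during a period and return to \(U\), so they are silent. One of them grows exponentially. Hence \(\Lambda_\per>0\).

\emph{Step 2: lower bounds on the margin.} From now on \(\Sigma\) is rational. For each \(n\), condition (b) of Lemma \ref{l:silent}, for \(\Sigma+a\) and \(\Omega=\SR\), is a strict inequality between computable continuous functions. It must hold on finitely many compact sets, each the product of a rational box and a sphere. When it holds, this can be confirmed in finite time. Running these checks for all \(n\) in parallel gives a search that stops if \(\mar>a\), and that proves \(\mar\ge a\) whenever it stops.

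\emph{Step 3: upper bounds on the margin.} We shall enumerate a set of rationals whose supremum is \(\Lambda_\per=-\mar\). A search through this set for a number greater than \(-a'\) stops exactly when \(\mar<a'\). As \(a<a'\), either this search or that of Step 2 stops, and the theorem follows.

For rational \(D\), the entries of \(e^{DA_p}\) are finite sums \(\sum_i\beta_ie^{\alpha_i}\) with algebraic \(\alpha_i,\beta_i\), which can be computed from the Jordan form of \(A_p\). By Fact \ref{f:lw}, equality to zero is decidable in the field generated by these entries. The sign of a nonzero element is then found by numerical evaluation.

For a signal of period \(n\), the Cayley--Hamilton theorem gives
\[
U(\sigma)=\bigcap_{k<n}\ \bigcap_{0\le i,j<d}\ker\bigl(C_{p_k}A_{p_k}^i\Phi_k\Phi_n^j\bigr).
\]
If this space is nonzero, then \(\Lambda(\sigma)=\tau_n^{-1}\ln\rho(\Phi_n|_{U(\sigma)})\). For rational dwell times we can therefore compute \(U(\sigma)\) exactly and \(\Lambda(\sigma)\) to any precision. We enumerate all rationals below these values. This accounts for every periodic signal if all dwell times are fixed. By continuity of the spectral radius, it also accounts for every periodic signal that visits only vertices with \(C_p=0\).

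It remains to treat, for \(d\le2\), the periodic signals with \(U(\sigma)\ne\{0\}\) that visit a vertex with \(C_p\ne0\). Then \(d=2\), and at every such visited vertex \(\ker C_p\) is an \(A_p\)-invariant line. Call a vertex with this property a \emph{gate}, and choose a rational vector \(e_p\) spanning its line. Shifting a periodic signal does not change \(\Lambda(\sigma)\), so we may start at a gate.

Consider a walk that starts and ends at the same gate, and whose vertices are gates or have zero output. Cut it at the gates into legs. For the \(j\)-th leg, from gate \(p\) to gate \(q\), let \(D^j\) list the dwell times on all its vertices but the last. Let \(\Psi_j(D^j)\) be its transition matrix, and put
\[
H_j(D^j)=\det\bigl(\Psi_j(D^j)e_p,\,e_q\bigr),\qquad G_j(D^j)=\ln\frac{\norm{\Psi_j(D^j)e_p}}{\norm{e_q}} .
\]
The periodic signal with these dwell times has a nonzero silent solution exactly when all \(H_j\) vanish. In that case \(\Lambda(\sigma)=G\), where \(G\) is \(\sum_jG_j\) divided by the sum of the dwell times. The function \(G\) is continuous and computable on the whole box of admissible dwell times.

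We run through all such walks, all rational boxes \(\mathcal B_j\) of admissible values of \(D^j\), and all choices of two rational points in each \(\mathcal B_j\). Whenever, for every \(j\), the chosen points \(D',D''\) satisfy \(H_j(D')\le0\le H_j(D'')\), we enumerate the rationals below the minimum of \(G\) on \(\prod_j\mathcal B_j\). By the intermediate value theorem, these numbers are at most \(\Lambda_\per\).

To see that they approach every remaining value \(\Lambda(\sigma)\), it suffices to find such points \(D',D''\) arbitrarily close to any admissible zero \(D^*\) of \(H_j\). Call a coordinate of \(D^*\) \emph{free} if it lies in the interior of its dwell time interval. The other coordinates are endpoints, and so are rational.

If \(\partial_kH_j(D^*)\ne0\) for some free \(k\), then \(H_j\) takes both signs at admissible points arbitrarily close to \(D^*\), and hence at rational ones.

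Otherwise, fix a free \(k\). Let \(A\) be the matrix active during the \(k\)-th interval of the leg, \(\xi\) the state reached from \(e_p\) at the end of that interval, and \(\Psi\) the transition matrix of the rest of the leg. Then \(\Psi\xi\) is a nonzero multiple of \(e_q\), and
\[
0=\partial_kH_j(D^*)=\det(\Psi A\xi,e_q).
\]
So \(A\xi\) is a multiple of \(\xi\), and the state stays on one line during this interval. As this holds for every free \(k\), changing the free coordinates only rescales the final state. Replacing them by nearby rationals gives a rational zero of \(H_j\), which serves as both \(D'\) and \(D''\).
\end{proof}

\subsection{A common dwell time interval}
\begin{proof}[Proof of Proposition \ref{p:four}]
Add a coordinate \(x_4\) to the system of Theorem \ref{t:main}, and allow the dwell times \([1,1+\eta]\) on every subsystem. At \(\pw\) keep the matrix \(-E_{31}/\eta-2\kappa I\). Replace \(\po\) by a chain of \(T\) subsystems with matrix \(0\) and output \(x_3\). Replace each other vertex, with \(N_p=rE_{ij}\), by a chain of four subsystems with matrices \(N-2\kappa I\), where the pairs \((N,y)\) are, in order,
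\[
(rE_{ij}+E_{4j},\ 0),\qquad(0,\ x_4-x_j),\qquad(-E_{4j},\ 0),\qquad(0,\ x_4).
\]
Every \(N\) has norm at most \(\kappa\). So (i) still holds, and \eqref{e:rates} holds outside the chain that replaces \(\po\).

Ignore the scalar factors \(e^{-2\kappa t}\), and suppose that a silent solution enters a chain of four with \(x_4=0\). After a dwell time \(D\) on the first subsystem, \(x_i\) has increased by \(rDx_j\), and \(x_4=Dx_j\). The second subsystem forces \(Dx_j=x_j\). The third changes only \(x_4\), and the fourth forces \(x_4=0\). Thus the chain applies exactly \(I+rE_{ij}\) to \((x_1,x_2,x_3)\). Conversely, any state with \(x_4=0\) crosses the chain with zero output if all four dwell times equal \(1\).

Every admissible signal passes through such a chain, and from then on a silent solution has \(x_4=0\) between chains. Hence \eqref{e:round} and the proof of Lemma \ref{l:dense} apply to it, which gives (ii) and (iv).

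For (iii), use the signal from the proof of Theorem \ref{t:main}, with dwell time \(1\) in all chains and \(x_4(0)=0\). The state still rests for time \(T\) between excursions, and each excursion is at most four times as long as before. So \(\Lambda\ge-24\kappa c_1b/T\ge-\varepsilon\).
\end{proof}

\end{document}
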